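# Multifidelity Likelihood-Free Inference on a Quantum Computer: Matching Bounds on the Simulation Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Multifidelity likelihood-free inference uses the output of a cheap simulation to decide how much effort to spend on an expensive one. Prescott, Warne and Baker optimised this allocation for an importance sampler, whose error decays as $B^{-1/2}$ in the budget $B$. We determine, up to an absolute constant, how far their result can be improved when single simulator steps can be called in quantum superposition and only these calls are charged. We consider simulators with finitely many stages and outputs, non-negative weights and a bounded target function. For any surrogate weightings and any positive allocation function, we construct an estimator with a non-asymptotic error bound of order $1/B$. With ideal tuning, its leading term is of order $W/(ZB)$. Here $Z$ is the mean weight, and $W$ is the expected sum, over the stages of a run, of each stage's cost times the conditional standard deviation it contributes. There are no logarithmic factors, and the constant does not depend on the number of fidelities. A matching local asymptotic minimax lower bound, taken over programs that implement nearby models, holds at every model. With two fidelities, the optimal allocation is the classical one with the simulation costs deleted.

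## 1 Introduction

Many stochastic models can be simulated although their likelihoods cannot be evaluated. Likelihood-free methods, such as approximate Bayesian computation (ABC), estimate a posterior mean by weighting parameter proposals according to how well their simulations match the data. The precision that can be reached is then set by the simulation budget.

Multifidelity methods stretch this budget by running a cheap model first (Prangle, 2016; Prescott and Baker, 2020). In the general method of Prescott, Warne and Baker (2021), each low-fidelity output is followed by a random number of coupled high-fidelity simulations. They optimise the mean of this number as a function of the output. The resulting product of cost and variance is

$$
\mathcal J^\star_{\rm mf}=\Big(\sqrt{c_{\rm lo}V_{\rm mf}}+\mathbf E\big[\,|\Delta_q|\sqrt{c_{\rm hi}\,\eta}\,\big]\Big)^2. \tag{1}
$$

The notation is recalled in Section 2.1. The important feature is that $\eta$, the conditional mean squared disagreement between the fidelities, has its square root taken *inside* the expectation. If disagreement is confined to a recognisable event of probability $s$, then $\mathbf E\sqrt\eta$ is of order $s$, whereas $\sqrt{\mathbf E\eta}$ is of order $\sqrt s$.

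Quantum computation offers a different saving. It reduces the number of runs needed for error $\varepsilon$ from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$ (Montanaro, 2015; Kothari and O'Donnell, 2023). Combining the two savings is not automatic. A quantum mean estimator runs the simulator on all random seeds at once, so it pays for the most expensive branch on every run.

The closest earlier work is the quantum multilevel method of An et al. (2021). It estimates each difference between fidelities separately, so its cost involves $\sqrt{\mathbf E\eta}$ and the benefit of output-dependent allocation is lost. Variable-time estimators do take account of cheap branches. However, the bound of Hamoudi and Magniez (2019) scales as $\varepsilon^{-2}$, and that of Chakraborty, Gilyén and Jeffery (2019) contains the longest running time divided by $\varepsilon$. Quantum estimators can also be nested, which gives cost $\varepsilon^{-1}$ up to logarithms at a fixed depth (Blanchet et al., 2025; Sun, Wang and Blanchet, 2026), with an overhead at each level of nesting.

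In this paper, we show that the quantum counterpart of (1) is

$$
c_{\rm lo}\sqrt{V_{\rm mf}}+\mathbf E\big[\,c_{\rm hi}\,|\Delta_q|\sqrt{\eta}\,\big]. \tag{2}
$$

For finite models with a bounded target, and counting only calls to simulator steps, a suitably tuned algorithm has leading error at most a constant times (2) divided by $ZB$. When the low-fidelity weighting is the conditional mean of the high-fidelity one, no quantum algorithm does better in the local asymptotic minimax sense. Both statements extend to any number of stages, with the same constants.

The algorithm is a single quantum walk on simulation histories, in which the surrogate weighting and the allocation are the real and imaginary parts of one complex number. The walk is a *transducer* in the sense of Belovs and Yolcu (2023) and Belovs, Jeffery and Yolcu (2024), a tool recently applied to volume estimation by Cornelissen, Apers and Gribling (2026). Scattering on a tree goes back to Farhi, Goldstone and Gutmann (2008), and our phases at the leaves are the arctangent phases of Kothari and O'Donnell (2023). Our contributions are a walk whose exact response is the desired mean, a way to read that response without a variance bound, and the matching lower bound.

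### 1.1 Outline

Section 2 defines staged simulators and their cost. Section 3 states the main results, and Section 4 constructs the algorithm. In Section 5 we apply the results to ABC with a hierarchy of approximations. Section 6 discusses their scope. Proofs are collected in Appendix A.

## 2 Likelihood-free inference with staged simulators

We write $\|Y\|_k=(\mathbf E|Y|^k)^{1/k}$. The letter $C$ and the symbol $\lesssim$ involve absolute constants only.

**Definition 1.** A *staged model* is a finite rooted tree whose root $o$ is not a leaf. Each internal node $x$ has an integer cost $c(x)\ge1$ and a probability vector $P(\cdot\mid x)$ on its children. Each leaf has a weight $w\ge0$ and a target value $G\in[-1,1]$. A run moves from $o$ to a leaf according to $P$, and visits $x$ with probability $p(x)$. We assume that $Z=\mathbf E(w)>0$. The quantity to be estimated is $\bar G=\mathbf E(wG)/Z$.

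A node records everything simulated so far, including any random numbers retained for coupling. For a real function $F$ on the leaves, define $V_F=F$ at the leaves and $V_F(x)=\sum_{x'}P(x'\mid x)V_F(x')$ elsewhere. For the particular choice $F=w(G-\bar G)$, put

$$
\sigma(x)^2=\sum_{x'}P(x'\mid x)\big(V_F(x')-V_F(x)\big)^2,
$$

$$
W=\sum_x p(x)\,c(x)\,\sigma(x),\qquad W_{\rm cl}=\sum_x p(x)\sqrt{c(x)}\,\sigma(x). \tag{3}
$$

Sums over $x$ always run over internal nodes.

### 2.1 Example: two fidelities

The first stage draws a parameter $\theta\sim q$ and a low-fidelity output $y_{\rm lo}$, at cost $c_{\rm lo}$. The second draws a coupled output $y_{\rm hi}$, at cost $c_{\rm hi}(\theta,y_{\rm lo})$. Let $\pi$ be the prior, and let $\omega_{\rm lo}(\theta,y_{\rm lo})$ and $\omega_{\rm hi}(\theta,y_{\rm hi})\ge0$ be likelihood-free weightings. We take $w=\omega_{\rm hi}\pi/q$ and $G=G(\theta)$.

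In the notation of Prescott, Warne and Baker (2021),

$$
\Delta_q=\frac\pi q(G-\bar G),\qquad \lambda_{\rm hi}=\mathbf E(\omega_{\rm hi}\mid\theta,y_{\rm lo}),
$$

$$
V_{\rm mf}=\mathbf E(\Delta_q^2\lambda_{\rm hi}^2),\qquad \eta=\mathbf E\big((\omega_{\rm hi}-\omega_{\rm lo})^2\mid\theta,y_{\rm lo}\big).
$$

For $F=w(G-\bar G)$ we have $V_F(o)=0$ and $V_F(\theta,y_{\rm lo})=\Delta_q\lambda_{\rm hi}$. Hence

$$
\sigma(o)^2=V_{\rm mf},\qquad \sigma(\theta,y_{\rm lo})^2=\Delta_q^2\big(\eta-(\lambda_{\rm hi}-\omega_{\rm lo})^2\big). \tag{4}
$$

### 2.2 Counting simulation cost

We measure cost in elementary steps, such as single time steps of a numerical scheme.

**Definition 2.** A *program* has a finite set $\mathcal U$ of seeds, a finite set of workspace values with a blank value $0$, and a step map $\varphi$. Its non-terminal states are triples $(x,k,e)$, where $x$ is internal, $0\le k<c(x)$ and $e$ is a workspace value. Its terminal states are $(x,0,0)$ for leaves $x$.

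Given a non-terminal state $(x,k,e)$ and a seed, $\varphi$ returns a state $(x,k+1,e')$ if $k+1<c(x)$. Otherwise it returns $(x',0,0)$ for a child $x'$ of $x$. The program *implements* the law $P_\varphi$ for which $P_\varphi(\cdot\mid x)$ is the distribution of the child reached from $(x,0,0)$ using independent uniform seeds.

An algorithm knows the tree, the costs, the leaf values and the sets of states and seeds. It does not know $\varphi$. A *classical call* evaluates $\varphi$ at any chosen state $s$ and seed $u$. With states coded as bit strings, a *quantum call* applies the unitary map

$$
O_\varphi:\ |s,u,b\rangle\mapsto|s,u,b\oplus\varphi(s,u)\rangle,
$$

which acts as the identity where $\varphi$ is undefined. A controlled call also costs one call, because $O_\varphi$ acts trivially when the last register is in uniform superposition.

A budget $B$ permits at most $B$ calls on every execution. Unitary maps and measurements that do not depend on $\varphi$ are free. This parallels the convention behind (1), where only simulation is charged. As in variable-time quantum search (Ambainis, 2010), one call can advance different stages in different branches of a superposition.

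## 3 Quantum multifidelity inference

Our algorithms take two tuning functions on the internal nodes. A real *surrogate* $a(x)$ predicts the final value of $F$, in the way that $\omega_{\rm lo}$ predicts $\omega_{\rm hi}$. An *allocation* $\mu(x)>0$ sets the emphasis given to the stage that starts at $x$. We define

$$
\tau(x)^2=\sum_{x'}P(x'\mid x)\big(V_F(x')-a(x)\big)^2,
$$

$$
\mathcal Q[F,a,\mu]=\sum_xp(x)\,c(x)\left(\mu(x)+\frac{\tau(x)^2}{\mu(x)}\right). \tag{5}
$$

### 3.1 Accuracy of quantum inference

In the next two theorems, all model quantities refer to the law that the program implements.

**Theorem 3.** Given $F$, $a$, $\mu$ and $B>0$, Algorithm 2 in Section 4 makes at most $B$ quantum calls. For every program, its output $\hat m$ satisfies

$$
\|\hat m-\mathbf E(F)\|_4\le C\,\frac{\mathcal Q[F,a,\mu]}{B}.
$$

The algorithm is not given $\mathcal Q$, or any bound on it. Poor tuning therefore enlarges the coefficient of $1/B$ but leaves the guarantee intact.

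A posterior mean is a ratio, which we estimate with three applications of Theorem 3. Below, "clip" means projection onto $[-1,1]$.

> **Algorithm 1: Quantum multifidelity likelihood-free inference.**
>
> **Require:** surrogates $a_0$ for $w$ and $a_1$ for $wG$; allocation $\mu$; budget $B$. Each estimate uses Algorithm 2 with allocation $\mu$ and budget $B/3$.
>
> 1. Compute estimates $\hat Z$ of $\mathbf E(w)$ and $\hat H$ of $\mathbf E(wG)$. If $\hat Z\le0$, return $0$.
> 2. Set $g=\operatorname{clip}(\hat H/\hat Z)$.
> 3. Compute an estimate $\hat m$ of the mean of $w(G-g)$, using the surrogate $a_1-ga_0$.
> 4. Return $\hat G=\operatorname{clip}(g+\hat m/\hat Z)$.

**Theorem 4.** Let $\mathcal Q=\mathcal Q[w(G-\bar G),\,a_1-\bar Ga_0,\,\mu]$ and $\mathcal Q_+=\mathcal Q[w,a_0,\mu]+\mathcal Q[wG,a_1,\mu]$. For every program with $Z>0$ and every $B>0$, Algorithm 1 satisfies

$$
\|\hat G-\bar G\|_2\le C\left[\frac{\mathcal Q}{ZB}+\Big(\frac{\mathcal Q_+}{ZB}\Big)^2\right].
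$$

Each summand of (5) is minimised at $\mu=\tau$, understood as a limit where $\tau=0$. In turn, $\tau$ is smallest when $a=V_F$. The infimum of $\mathcal Q$ over the tuning functions is therefore $2W$.

### 3.2 Comparing performance

We now compare Algorithm 1 with all other algorithms. Fix a staged model with law $P$. Take $\delta>0$ small enough that $Z>0$ for all laws within distance $\delta$ of $P$ in the maximum norm. The local minimax error is

$$
R(B,\delta)=\inf_{\hat G}\ \sup_{\varphi:\ \|P_\varphi-P\|_\infty\le\delta}\ \|\hat G-\bar G(P_\varphi)\|_2.
$$

The infimum is over quantum algorithms with budget $B$, which may depend on $P$ and $\delta$. The supremum includes programs with any finite seed and workspace sets. Define $R_{\rm cl}$ in the same way for randomised classical algorithms.

**Theorem 5.** For every staged model and every such $\delta$,

$$
\liminf_{B\to\infty}B\,R(B,\delta)\ge\frac{W}{32Z},\qquad\text{and}\qquad \lim_{\delta\downarrow0}\limsup_{B\to\infty}B\,R(B,\delta)\le\frac{CW}{Z}. \tag{6}
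$$

For classical algorithms, $\liminf_{B\to\infty}\sqrt B\,R_{\rm cl}(B,\delta)\ge W_{\rm cl}/(8Z)$.

Thus $W/Z$ is the optimal coefficient at each individual model, up to an absolute constant. The lower bound allows an algorithm to be biased, to choose its seeds, and to start the simulator from any state. The classical bound is a standard two-point argument, included for comparison.

**Corollary 6.** In the two-fidelity model, take $a_0=a_1=0$ at the root. At the second stage, take $a_0=\omega_{\rm lo}\pi/q$ and $a_1=Ga_0$. Then $\inf_\mu\mathcal Q$ is twice the quantity (2). It is attained, or approached where these values vanish, at

$$
\mu(o)=\sqrt{V_{\rm mf}},\qquad \mu(\theta,y_{\rm lo})=|\Delta_q|\sqrt\eta. \tag{7}
$$

If $\omega_{\rm lo}=\lambda_{\rm hi}$, then (2) equals $W$ and (1) equals $W_{\rm cl}^2$.

*Proof.* Here $\tau(o)^2=V_{\rm mf}$ and $\tau(\theta,y_{\rm lo})^2=\Delta_q^2\eta$. Minimise (5) term by term, and use (4) for the last statement. ∎

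The classically optimal mean number of high-fidelity runs per low-fidelity run is

$$
|\Delta_q|\sqrt{\eta/V_{\rm mf}}\ \sqrt{c_{\rm lo}/c_{\rm hi}}
$$

(Prescott, Warne and Baker, 2021, Lemma 6). The ratio of the two allocations in (7) is this expression without its last factor. The costs disappear because $c(x)$ multiplies both terms in (5).

To see the gain over separate estimation of each level, let $c_{\rm lo}=1$ and $c_{\rm hi}=n$, with $V_{\rm mf}$ and $Z$ of order one. Suppose that $\Delta_q^2\eta$ is of order one on an event of probability $1/n$, and zero elsewhere. Then (2) stays bounded as $n$ grows, while the level-by-level coefficient $c_{\rm hi}\sqrt{\mathbf E(\Delta_q^2\eta)}$ grows like $\sqrt n$.

## 4 Quantum implementation

Fix $F$, $a$, $\mu$ and a program. Write $m=\mathbf E(F)$, $\mathcal Q=\mathcal Q[F,a,\mu]$ and $N=|\mathcal U|$. Let $\mathbb H$ be the open upper half-plane.

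### 4.1 A walk on simulation histories

A *history* is a sequence $h=(s_0,u_1,s_1,\dots,u_t,s_t)$ with $s_0=(o,0,0)$ and $s_i=\varphi(s_{i-1},u_i)$. It has probability $p_h=N^{-t}$, and $V_h$ denotes the conditional mean of $F$ given $h$. The history with $t=0$ is written $\varnothing$, so $V_\varnothing=m$. Every other history has a parent $h^-$, and every non-terminal history has $N$ children $hu$.

For a non-terminal history whose last state is $(x,k,e)$, set

$$
\zeta_h=a(x)+\mathrm i\mu(x)\in\mathbb H.
$$

We also choose a *probe* $\zeta\in\mathbb H$, and use the convention $\zeta_{\varnothing^-}=\zeta$.

The following matrix passes from one tuning value to another. It is the scattering matrix for a change of reference impedance in circuit theory (cf. Kurokawa, 1965). For $\xi,\zeta\in\mathbb H$, let

$$
T(\xi,\zeta)=\frac1{\zeta-\bar\xi}\begin{pmatrix}\zeta-\xi&2\mathrm i\sqrt{\operatorname{Im}\xi\operatorname{Im}\zeta}\\ 2\mathrm i\sqrt{\operatorname{Im}\xi\operatorname{Im}\zeta}&\bar\zeta-\bar\xi\end{pmatrix}.
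$$

Its rows are orthogonal, and $|\zeta-\xi|^2+4\operatorname{Im}\xi\operatorname{Im}\zeta=|\zeta-\bar\xi|^2$, so it is unitary. For every $z\in\mathbb C$,

$$
T(\xi,\zeta)\begin{pmatrix}(z-\bar\xi)/\sqrt{\operatorname{Im}\xi}\\ (z-\zeta)/\sqrt{\operatorname{Im}\zeta}\end{pmatrix}
=\begin{pmatrix}(z-\xi)/\sqrt{\operatorname{Im}\xi}\\ (z-\bar\zeta)/\sqrt{\operatorname{Im}\zeta}\end{pmatrix}. \tag{8}
$$

To check (8), compare the coefficients of $z$, then evaluate the first row at $z=\xi$ and the second at $z=\bar\zeta$. Since $T$ does not depend on $z$, we can use (8) at the unknown value $z=V_h$.

Take orthonormal vectors $|*\rangle$ and $|h,{\downarrow}\rangle,|h,{\uparrow}\rangle$ for $h\ne\varnothing$. Both $|\varnothing,{\downarrow}\rangle$ and $|\varnothing,{\uparrow}\rangle$ will mean $|*\rangle$. For non-terminal $h$, write $|h^+,{\downarrow}\rangle=N^{-1/2}\sum_u|hu,{\downarrow}\rangle$, and similarly for $\uparrow$. Define the walk $S_\zeta$ by three rules.

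1. For terminal $h$, where $V_h$ is a known value of $F$,
$$
|h,{\downarrow}\rangle\mapsto\frac{V_h-\zeta_{h^-}}{V_h-\bar\zeta_{h^-}}\,|h,{\uparrow}\rangle .
$$
2. For non-terminal $h$,
$$
\alpha|h,{\downarrow}\rangle+\beta|h^+,{\uparrow}\rangle\mapsto\alpha'|h,{\uparrow}\rangle+\beta'|h^+,{\downarrow}\rangle,\qquad \binom{\alpha'}{\beta'}=T(\zeta_{h^-},\zeta_h)\binom\alpha\beta .
$$
3. For non-terminal $h$ and coefficients with $\sum_u\alpha_u=0$,
$$
\sum_u\alpha_u|hu,{\uparrow}\rangle\mapsto\sum_u\alpha_u|hu,{\downarrow}\rangle .
$$

**Lemma 7.** The map $S_\zeta$ is unitary and can be applied with two calls. There is a vector $\psi$, orthogonal to $|*\rangle$, such that $\|\psi\|^2\le2\mathcal Q$ and, for every probe $\zeta$,

$$
S_\zeta\big(d|*\rangle+\psi\big)=\bar d|*\rangle+\psi,\qquad d=\frac{m-\bar\zeta}{\sqrt{\operatorname{Im}\zeta}}. \tag{9}
$$

The walk thus leaves $\psi$ unchanged and applies a phase that encodes $m$ exactly. The vector $\psi$ is used only in the analysis and is never prepared.

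### 4.2 The damped response

A finite budget gives access to a damped version of this phase. Let $\Pi=I-|*\rangle\langle*|$. For $|\rho|<1$, define

$$
f_\zeta(\rho)=\sum_{j\ge0}f_j\rho^j,\qquad f_j=\langle*|S_\zeta(\Pi S_\zeta)^j|*\rangle .
$$

**Lemma 8.** There is a holomorphic map $z$ from the unit disc to $\mathbb H$, with $z(0)=a(o)+\mathrm i\mu(o)$, such that

$$
f_\zeta(\rho)=\frac{z(\rho)-\zeta}{z(\rho)-\bar\zeta}\qquad\text{for every probe }\zeta. \tag{10}
$$

For $0\le\rho<1$, it satisfies

$$
|z(\rho)-m|\le\frac{|z(\rho)-m|^2}{\operatorname{Im}z(\rho)}\le2\mathcal Q\,\frac{1-\rho}{1+\rho}. \tag{11}
$$

So $z(\rho)$ traces a path from a known point to the unknown mean. We will follow it along the points $\rho_j=(2^j-1)/(2^j+1)$.

**Lemma 9.** For any probe $\zeta$ and integers $j,n\ge1$, one can use $2^{j+4}n$ calls to estimate $f_\zeta(\rho_j)$ to within $1/5$, with failure probability at most $4e^{-n/200}$.

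### 4.3 Adaptive mean estimation

Holomorphy limits how fast the path can move. Each estimated point is therefore a good enough probe for locating the next one, and measurements of constant accuracy suffice throughout. This is why no bound on $\mathcal Q$ is needed.

> **Algorithm 2: Quantum multifidelity mean estimation.**
>
> **Require:** function $F$; surrogate $a$; allocation $\mu$; budget $B$.
>
> 1. Set $J=\max(0,\lfloor\log_2B\rfloor-17)$ and $\hat z_0=a(o)+\mathrm i\mu(o)$.
> 2. For $j=1,\dots,J$:
>    - Set $\zeta=\hat z_{j-1}$, and estimate $f_\zeta(\rho_j)$ by Lemma 9 with $n=2000(J-j+1)$.
>    - Let $\hat f$ be the projection of this estimate onto the disc $|f|\le3/5$.
>    - Set $\hat z_j=(\zeta-\hat f\bar\zeta)/(1-\hat f)$.
> 3. Return $\hat m=\operatorname{Re}\hat z_J$.

## 5 Example: ABC with a hierarchy of approximations

Draw $\theta$ from the prior, and simulate coupled outputs $y_0,\dots,y_L$ in turn, at costs $c_0,\dots,c_L$. The draw of $\theta$ is part of the first stage. Let $D_\ell$ be the distance from $y_\ell$ to the data, minus the ABC tolerance. Put $\omega_\ell=\mathbf 1(D_\ell\le0)$, $w=\omega_L$ and $G=G(\theta)$. Suppose that, for some $\gamma,r>0$ and $k,\kappa\ge1$,

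$$
c_\ell\le\kappa2^{\gamma\ell},\qquad \mathbf E|D_L-D_\ell|^k\le\kappa2^{-rk\ell},\qquad \mathbf P(|D_L|\le s)\le\kappa s\ \text{ for }s\ge2^{-rL}. \tag{12}
$$

Here $r$ is the strong order of the approximations and $\gamma$ is the growth rate of their cost.

**Proposition 10.** Consider finite hierarchies satisfying (12).

1. If $rk/(k+2)>\gamma$, then Algorithm 1 can be tuned, using only $r$ and $k$, so that $\|\hat G-\bar G\|_2\le C'/(ZB)$ for all $B$ and $L$. The constant $C'$ depends only on $\gamma,r,k,\kappa$.
2. If $r<\gamma$ and $\kappa\ge3$, then no quantum algorithm has such a bound uniformly over these hierarchies and their programs.

When all moments are available, the threshold for a cost of order $\varepsilon^{-1}$, uniformly in $L$, is therefore $r=\gamma$. We make no claim at the threshold itself.

For comparison, Theorem 2 of An et al. (2021) gives cost $\varepsilon^{-1}$ up to logarithms when the variances of the level differences decay like $2^{-\beta\ell}$ with $\beta\ge2\gamma$. For ABC indicators these variances can be of order $2^{-r\ell}$, in which case their condition is $r\ge2\gamma$. Output-dependent allocation halves the required order. The allocation in our proof concentrates on outputs near the acceptance boundary, as in classical selective refinement (Elfverson, Hellman and Målqvist, 2016).

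## 6 Discussion

The saving from output-dependent allocation and the quadratic quantum saving can be obtained together. In our cost model, Theorem 5 shows that only an absolute constant remains to be gained in the local asymptotic error.

The upper bounds also cover bounded random running times, such as those of a truncated Gillespie simulation. One treats each step as a stage of cost one, and holds $a$ and $\mu$ fixed during each simulation.

The results have three limitations. First, they count simulator calls. The algorithm stores a simulation history in quantum memory, and we have neither counted its other gates nor optimised its constants. Second, the lower bound is asymptotic and is a worst case over programs. A program whose intermediate states are informative may be cheaper, and is better described by shorter stages.

Third, attaining $W$ requires good tuning, as does attaining (1). This includes the overall scale of $\mu$, whereas the single-stage estimator of Kothari and O'Donnell (2023) needs no scale. If $\mu$ is within a factor $\Lambda$ of $\tau$, then $\mathcal Q$ is within a factor $(\Lambda+\Lambda^{-1})/2$ of its infimum over allocations. Theorems 3 and 4 apply conditionally to tuning functions learned in an independent burn-in, but we do not bound the cost of that learning.

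## Appendix A Analytical results

### A.1 Lemma 7

*Unitarity.* For each $h$, let $\mathrm{In}_h$ be spanned by $|h,{\downarrow}\rangle$ and the vectors $|hu,{\uparrow}\rangle$. Let $\mathrm{Out}_h$ be spanned by $|h,{\uparrow}\rangle$ and the vectors $|hu,{\downarrow}\rangle$. Each family is an orthogonal decomposition of the whole space, and the rules map $\mathrm{In}_h$ unitarily onto $\mathrm{Out}_h$.

*Two calls.* For $h\ne\varnothing$, store $|h,{\downarrow}\rangle$ or $|h,{\uparrow}\rangle$ as the arrow together with the string $(s_0,u_1,\dots,s_{t-1},u_t)$, omitting the last state. One call, controlled on the arrow being $\downarrow$, computes $s_t$. After a relabelling that does not depend on $\varphi$, every basis vector of $\mathrm{In}_h$ consists of the full string $h$ and a label in $\{\text{parent}\}\cup\mathcal U$. The rules are now a unitary map on this label, determined by the string $h$ and known quantities. Relabel the result as a vector of $\mathrm{Out}_h$, and erase $s_t$ from $|h,{\uparrow}\rangle$ with a second controlled call. Neither call acts on $|*\rangle$.

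*The identity (9).* Define

$$
d_h=\sqrt{\frac{p_h}{\operatorname{Im}\zeta_{h^-}}}\,\big(V_h-\bar\zeta_{h^-}\big),\qquad \psi=\sum_{h\ne\varnothing}\big(d_h|h,{\downarrow}\rangle+\bar d_h|h,{\uparrow}\rangle\big).
$$

Then $d_\varnothing=d$, and $\psi$ does not depend on the probe. It suffices to show, for each $h$, that

$$
S_\zeta\Big(d_h|h,{\downarrow}\rangle+\sum_u\bar d_{hu}|hu,{\uparrow}\rangle\Big)=\bar d_h|h,{\uparrow}\rangle+\sum_ud_{hu}|hu,{\downarrow}\rangle .
$$

For terminal $h$ this is rule 1. For non-terminal $h$,

$$
\sum_u\bar d_{hu}|hu,{\uparrow}\rangle=\sqrt{\frac{p_h}{\operatorname{Im}\zeta_h}}\Big[(V_h-\zeta_h)|h^+,{\uparrow}\rangle+N^{-1/2}\sum_u(V_{hu}-V_h)|hu,{\uparrow}\rangle\Big].
$$

The sum $\sum_ud_{hu}|hu,{\downarrow}\rangle$ has the same expansion, with $V_h-\bar\zeta_h$ in place of $V_h-\zeta_h$ and the arrows reversed. Since $\sum_u(V_{hu}-V_h)=0$, rule 3 matches the last terms of the two expansions. Rule 2 matches the remaining terms, by (8) with $z=V_h$.

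*The norm.* Fix an internal node $x$ and $1\le k\le c(x)$. The histories that end with the $k$th step of stage $x$ have total probability $p(x)$. For each of them,

$$
|d_h|^2=p_h\left(\mu(x)+\frac{(V_h-a(x))^2}{\mu(x)}\right).
$$

Moreover, $V_h$ is the conditional mean of $V_F(x')$, where $x'$ is the child reached at the end of the stage. By Jensen's inequality, these histories contribute at most $p(x)(\mu(x)+\tau(x)^2/\mu(x))$ to $\sum_{h\ne\varnothing}|d_h|^2$. Summing over $k$ and $x$ gives $\|\psi\|^2\le2\mathcal Q$. ∎

### A.2 Lemma 8

Fix $|\rho|<1$, and consider the equation

$$
S_\zeta\big(|*\rangle+\rho v\big)=f|*\rangle+v,\qquad v\perp|*\rangle. \tag{13}
$$

Applying $\Pi$ gives $(I-\rho\Pi S_\zeta)v=\Pi S_\zeta|*\rangle$. By the Neumann series, (13) has exactly one solution $(f,v)$, and $f=f_\zeta(\rho)$. Taking norms gives

$$
1-|f|^2=(1-|\rho|^2)\|v\|^2. \tag{14}
$$

The off-diagonal entries of $T$ are non-zero, so $\Pi S_\zeta|*\rangle\ne0$. Hence $v\ne0$ and $|f|<1$.

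First take the probe to be $\zeta_\varnothing=a(o)+\mathrm i\mu(o)$, and define $z=z(\rho)$ by (10) for this probe. Because $|f|<1$, this defines a holomorphic map into $\mathbb H$. The matrix $T(\zeta_\varnothing,\zeta_\varnothing)$ swaps the two coordinates, so $f_{\zeta_\varnothing}(0)=0$ and $z(0)=\zeta_\varnothing$.

Put $\alpha=(z-\bar\zeta_\varnothing)/\sqrt{\mu(o)}$, $\beta=(z-\zeta_\varnothing)/\sqrt{\mu(o)}$ and $v'=\alpha v$. Multiplying (13) by $\alpha$ gives

$$
S_{\zeta_\varnothing}\big(\alpha|*\rangle+\rho v'\big)=\beta|*\rangle+v'.
$$

By the swap, the coefficient of $|\varnothing^+,{\uparrow}\rangle$ in $\rho v'$ is $\beta$, and the coefficient of $|\varnothing^+,{\downarrow}\rangle$ in $v'$ is $\alpha$.

Changing the probe to $\zeta$ alters only rule 2 at $\varnothing$. Identity (8) for $T(\zeta,\zeta_\varnothing)$ therefore gives

$$
S_\zeta\Big(\frac{z-\bar\zeta}{\sqrt{\operatorname{Im}\zeta}}|*\rangle+\rho v'\Big)=\frac{z-\zeta}{\sqrt{\operatorname{Im}\zeta}}|*\rangle+v'.
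$$

Uniqueness in (13) now proves (10) for every probe.

Inequality (11) is a form of Julia's lemma, which we prove directly. Let $0\le\rho<1$, and choose the probe $\zeta=z(\rho)$. Then $f=0$, so (14) gives $\|v\|^2=1/(1-\rho^2)$. Since $S_\zeta$ preserves the inner product of the vectors in (13) and (9),

$$
d+\rho\langle v,\psi\rangle=\langle v,\psi\rangle .
$$

By the Cauchy–Schwarz inequality,

$$
\frac{|z-m|^2}{\operatorname{Im}z}=|d|^2\le\frac{(1-\rho)^2}{1-\rho^2}\|\psi\|^2\le2\mathcal Q\,\frac{1-\rho}{1+\rho}.
$$

The first inequality in (11) holds because $\operatorname{Im}z\le|z-m|$. ∎

### A.3 Lemma 9

We use the transducer simulation of Belovs, Jeffery and Yolcu (2024), with geometric amplitudes in place of uniform ones. Put $\rho=\rho_j$ and $K=2^{j+2}$. Since $1-\rho\ge2^{-j}$, we have $\rho^K\le e^{-4}$.

Replace $|*\rangle$ by $K$ orthonormal vectors $|0\rangle,\dots,|K-1\rangle$. Let $S^{(k)}$ act as $S_\zeta$ with $|k\rangle$ in the role of $|*\rangle$, and fix the other new vectors. The unitary map $U=S^{(K-1)}\cdots S^{(0)}$ costs $2K$ calls. Following $|l\rangle$ through the product shows that $\langle k|U|l\rangle$ equals $f_{k-l}$ for $k\ge l$, and zero otherwise.

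This calculation is valid for every $K$. Hence the infinite lower triangular matrix $A=(f_{k-l})$ has norm at most one on $\ell^2$. The unit vector $\alpha=(\sqrt{1-\rho^2}\,\rho^k)_{k\ge0}$ satisfies

$$
\langle\alpha,A\alpha\rangle=\sum_{i\ge0}f_i\sum_{l\ge0}(1-\rho^2)\rho^{2l+i}=f_\zeta(\rho).
$$

Truncating $\alpha$ to $K$ entries changes this quadratic form by at most $2\rho^K$. Normalising the result to a unit vector $\alpha'$ changes it by at most a further $\rho^{2K}$. Thus

$$
|\langle\alpha',U\alpha'\rangle-f_\zeta(\rho)|\le3e^{-4}.
$$

The standard Hadamard test uses one controlled application of $U$. It returns a $\pm1$ variable whose mean is, as desired, the real or the imaginary part of $\langle\alpha',U\alpha'\rangle$. Average $n$ tests of each kind, at a total cost of $4Kn=2^{j+4}n$ calls. By Hoeffding's inequality, both averages are within $1/10$ of their means, except with probability at most $4e^{-n/200}$. Finally, $\sqrt2/10+3e^{-4}<1/5$. ∎

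### A.4 Theorem 3

If $J=0$, no calls are made. Otherwise the number of calls is

$$
32000\sum_{j=1}^J(J-j+1)2^j\le128000\cdot2^J\le2^{J+17}\le B .
$$

In both cases, $2^{-J}\le2^{18}/B$.

Let $\operatorname{dist}$ denote hyperbolic distance, with length element $|\mathrm dz|/\operatorname{Im}z$ on $\mathbb H$ and $2|\mathrm df|/(1-|f|^2)$ on the unit disc. In the disc, $\operatorname{dist}(0,f)=\log\frac{1+|f|}{1-|f|}$. The map $z\mapsto(z-\zeta)/(z-\bar\zeta)$ is an isometry from $\mathbb H$ to the disc.

The Schwarz–Pick lemma states that a holomorphic map from the disc to $\mathbb H$ does not increase hyperbolic distance. Write $z_j=z(\rho_j)$. Since $\operatorname{dist}(\rho_{j-1},\rho_j)=\log2$ and $|\hat f|\le3/5$, we always have

$$
\operatorname{dist}(z_{j-1},z_j)\le\log2,\qquad \operatorname{dist}(\hat z_{j-1},\hat z_j)\le\log4. \tag{15}
$$

Call a round *successful* if its estimate is within $1/5$ of $f_\zeta(\rho_j)$. We claim that if rounds $1,\dots,j$ succeed, then $\operatorname{dist}(\hat z_j,z_j)\le\log2$.

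The claim holds for $j=0$. If it holds for $j-1$, then $\operatorname{dist}(\hat z_{j-1},z_j)\le\log4$, so (10) gives $|f_\zeta(\rho_j)|\le3/5$. The projection therefore does not increase the estimation error. On the disc of radius $3/5$, the hyperbolic density is at most $25/8$. Success in round $j$ then gives $\operatorname{dist}(\hat z_j,z_j)\le5/8<\log2$, which proves the claim.

Put $E(z)=|z-m|^2/\operatorname{Im}z$, so that $1/E(z)=\operatorname{Im}\frac1{m-z}$. The map $z\mapsto1/(m-z)$ is an isometry of $\mathbb H$, and $\log\operatorname{Im}$ is 1-Lipschitz for $\operatorname{dist}$. Hence $\log E$ is also 1-Lipschitz. By (11), $E(z_j)\le2^{1-j}\mathcal Q$.

Suppose that the initial run of successful rounds has length $J-i$. The claim and (15) give

$$
|\hat m-m|\le E(\hat z_J)\le4^i\cdot2\cdot2^{1-(J-i)}\mathcal Q=4\cdot8^i\,2^{-J}\mathcal Q .
$$

For $i\ge1$, this event requires round $J-i+1$ to fail, which has probability at most $4e^{-10i}$. Therefore

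$$
\mathbf E|\hat m-m|^4\le(4\cdot2^{-J}\mathcal Q)^4\Big(1+4\sum_{i\ge1}(8^4e^{-10})^i\Big)\le2\,(4\cdot2^{-J}\mathcal Q)^4 .
$$

The theorem follows from $2^{-J}\le2^{18}/B$. ∎

### A.5 Theorem 4

Put $\epsilon=\mathcal Q_+/(ZB)$. Since $|\hat G-\bar G|\le2$, we may assume that $\epsilon\le1$. Theorem 3 gives

$$
\|\hat Z-Z\|_4+\|\hat H-Z\bar G\|_4\lesssim Z\epsilon .
$$

Let $\mathcal E$ be the event $|\hat Z-Z|\le Z/2$. By Markov's inequality, $\mathbf P(\mathcal E^c)\lesssim\epsilon^4$. Its complement thus contributes $\lesssim\epsilon^2$ to $\|\hat G-\bar G\|_2$.

Clipping never increases the distance to $\bar G$. On $\mathcal E$ we therefore have $|g-\bar G|\le2(|\hat H-Z\bar G|+|\hat Z-Z|)/Z$, so $\|(g-\bar G)\mathbf 1_{\mathcal E}\|_4\lesssim\epsilon$. The mean estimated in step 3 is $m=Z(\bar G-g)$, and

$$
g+\frac{\hat m}{\hat Z}-\bar G=\frac{\hat m-m}{\hat Z}+(g-\bar G)\frac{\hat Z-Z}{\hat Z}.
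$$

On $\mathcal E$, the second term has $L^2$ norm $\lesssim\epsilon^2$, by the Cauchy–Schwarz inequality.

For the first term, linearity of $V_F$ in $F$ gives

$$
\mathcal Q[w(G-g),\,a_1-ga_0,\,\mu]\le2\mathcal Q+2(g-\bar G)^2\mathcal Q_+ .
$$

Apply Theorem 3 conditionally on $(\hat Z,\hat H)$. On $\mathcal E$, the first term then has $L^2$ norm

$$
\lesssim\frac{\mathcal Q}{ZB}+\epsilon\,\|(g-\bar G)\mathbf 1_{\mathcal E}\|_4^2\lesssim\frac{\mathcal Q}{ZB}+\epsilon^3 .
$$

Adding the three contributions completes the proof. ∎

### A.6 Theorem 5

#### A.6.1 Upper bound

Use Algorithm 1 with $a_0=V_w$, $a_1=V_{wG}$ and $\mu=\sigma+\nu$, all computed under $P$, where $\nu>0$. Under $P$, we have $\mathcal Q\le2W+\nu\sum_xp(x)c(x)$. For these fixed tuning functions, $\mathcal Q$, $\mathcal Q_+$ and $Z$ are continuous in the implemented law near $P$. Apply Theorem 4, and let $B\to\infty$, then $\delta\to0$, then $\nu\to0$.

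#### A.6.2 Quantum lower bound

We use the adversary method (Ambainis, 2002). The rotations below follow the treatment of a single distribution by Belovs (2019). We perturb all stages at once, and spread each outcome over its steps so that the costs enter the bound. Assume that $W>0$, since otherwise there is nothing to prove.

*Two nearby laws.* For $F=w(G-\bar G)$, define

$$
P_t(x'\mid x)=P(x'\mid x)\left(1+t\,c(x)\,\frac{V_F(x')-V_F(x)}{\sigma(x)}\right), \tag{16}
$$

leaving $P(\cdot\mid x)$ unchanged where $\sigma(x)=0$. This is a law for small $t>0$.

The mean of $F$ under $P_t$ is a polynomial in $t$ that vanishes at zero. Its derivative there is

$$
\sum_xp(x)\sum_{x'}\partial_tP_t(x'\mid x)\,V_F(x')=W.
$$

Consequently,

$$
\Delta:=\bar G(P_t)-\bar G(P)=tW/Z+O(t^2). \tag{17}
$$

Since $|\sqrt{1+y}-1|\le|y|$ for $y\ge-1$, we also have, in Euclidean norm,

$$
\big\|\sqrt{P_t(\cdot\mid x)}-\sqrt{P(\cdot\mid x)}\big\|\le t\,c(x). \tag{18}
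$$

*Random programs.* Identify the children of $x$ with a cyclic group $\mathbb Z_{n(x)}$. Given $P'\in\{P,P_t\}$, draw a table $\xi$ with one independent block for each pair $(x,u)$ of an internal node and a seed. The block has entries $\xi(x,u,1),\dots,\xi(x,u,c(x))$ in $\mathbb Z_{n(x)}$. Their sum has law $P'(\cdot\mid x)$, and they are uniform conditionally on their sum.

The associated program stores the seed $u$ supplied at the first step of stage $x$, and ignores the other seeds of that stage. At step $k$ it adds $\xi(x,u,k)$ to a running total, which starts at zero. At the last step it moves to the child named by the total.

Each value of the step map thus depends on one table entry, whose address is determined by the argument. The implemented law at $x$ is the empirical law of $N=|\mathcal U|$ independent block sums. It converges in probability to $P'(\cdot\mid x)$ as $N\to\infty$.

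*An operator on tables.* Let $R_x$ be the plane rotation that takes the unit vector $\sqrt{P(\cdot\mid x)}$ to $\sqrt{P_t(\cdot\mid x)}$ and fixes the orthogonal complement of their span. By (18), $\|R_x-I\|\le t\,c(x)$.

Consider the space with one basis vector for each value of the block $(x,u)$. A value is determined by its sum and its entries other than the $k$th. In these coordinates, let $R_x^{(k)}$ apply $R_x$ to the sum and leave those other entries fixed. Define

$$
\Gamma=\bigotimes_{(x,u)}\Big(\frac1{c(x)}\sum_{k=1}^{c(x)}R_x^{(k)}\Big).
$$

Then $\|\Gamma\|\le1$. Under either law, the entries other than the $k$th are uniform and independent of the sum. Each $R_x^{(k)}$ therefore takes the vector of square roots of block probabilities under $P$ to that under $P_t$. It follows that $\Gamma$ does the same for whole tables.

Let $O=\sum_\xi|\xi\rangle\langle\xi|\otimes O_\xi$, where $O_\xi$ is the call for table $\xi$. Both $O$ and $\Gamma\otimes I$ preserve the argument of the call, so we may bound their commutator one argument at a time. For an argument with address $(x,u,k)$, the map $O$ depends on the table only through a control on that entry. It commutes with all factors of $\Gamma$ belonging to other blocks. It also commutes with $R_x^{(l)}$ in this block for $l\ne k$, since these operators leave the entry fixed. Hence

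$$
\big\|[\Gamma\otimes I,\,O]\big\|\le\max_x\frac{2\|R_x-I\|}{c(x)}\le2t. \tag{19}
$$

*Indistinguishability.* Take any algorithm with budget $B$, and defer its measurements to the end. Let $\chi_\xi$ be its current state when the table is $\xi$. Put

$$
\Psi_{P'}=\sum_\xi\sqrt{\mathbf P_{P'}(\xi)}\,|\xi\rangle\otimes\chi_\xi,\qquad \Phi=\langle\Psi_{P_t},(\Gamma\otimes I)\Psi_P\rangle .
$$

Initially $\Phi=1$. Free operations leave $\Phi$ unchanged, and by (19) each call changes it by at most $2t$. With $t=1/(4B)$, the final value satisfies $|\Phi|\ge1/2$.

Consider the test that chooses $P_t$ when $\hat G>\bar G(P)+\Delta/2$. Let $\alpha$ and $\beta$ be its error probabilities under $P$ and $P_t$, averaged over the table. The projection onto either outcome of the test commutes with $\Gamma\otimes I$. Splitting $\Phi$ by outcome gives $|\Phi|\le\sqrt\alpha+\sqrt\beta$, so $\max(\alpha,\beta)\ge1/16$. For at least one $P'\in\{P,P_t\}$, we conclude that

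$$
\mathbf P_{P'}\big(|\hat G-\bar G(P')|\ge\Delta/2\big)\ge1/16. \tag{20}
$$

*Conclusion.* Fix $B$ large enough that $\Delta>0$ and $\|P_t-P\|_\infty<\delta/2$. Let $0<\nu<\min(1/16,\Delta/2)$. Choose $N$ so large that, under either $P'$, with probability at least $1-\nu$ the implemented law is within $\delta$ of $P$ and has posterior mean within $\nu$ of $\bar G(P')$. This choice does not depend on the algorithm.

By (20), some admissible program then has mean squared error at least $(1/16-\nu)(\Delta/2-\nu)^2$. Letting $\nu\to0$ gives $R(B,\delta)\ge\Delta/8$. Together with (17) and $t=1/(4B)$, this proves the lower bound in (6).

#### A.6.3 Classical lower bound

Replace $c(x)$ by $\sqrt{c(x)}$ in (16), and take $t=B^{-1/2}$. Then $\Delta=tW_{\rm cl}/Z+O(t^2)$. Use the same random programs, and let each call reveal the table entry it addresses.

Given the past, a new entry is uniform under both laws unless it completes its block. An entry that completes a block at $x$ contributes Kullback–Leibler divergence at most

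$$
\chi^2\big(P_t(\cdot\mid x)\,\|\,P(\cdot\mid x)\big)\le t^2c(x).
$$

The lengths of the completed blocks sum to at most $B$. By the chain rule, the divergence between the two laws of the transcript is at most $t^2B=1$. Pinsker's inequality gives $\alpha+\beta\ge1-2^{-1/2}$, so (20) holds again. The preceding conclusion then gives $R_{\rm cl}(B,\delta)\ge\Delta/8$. ∎

### A.7 Proposition 10

*Part 1.* At the root, take $a_0=a_1=0$ and $\mu=1$. After level $\ell<L$, take $a_0=\omega_\ell$ and $a_1=G\omega_\ell$. With $s_\ell=2^{-\ell rk/(k+2)}$, set

$$
\mu=\begin{cases}1,&|D_\ell|\le s_\ell,\\ s_\ell,&|D_\ell|>s_\ell.\end{cases}
$$

For each of the three functionals in Theorem 4, Jensen's inequality gives $\tau(x)^2\le4\,\mathbf P(\omega_L\ne\omega_\ell\mid x)$ at a node $x$ reached after level $\ell$.

By Markov's inequality and (12), $\mathbf P(|D_L-D_\ell|>s_\ell)\le\kappa s_\ell^2$. It follows that

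$$
\mathbf P(|D_\ell|\le s_\ell)\le3\kappa s_\ell,\qquad \mathbf P(|D_\ell|>s_\ell,\ \omega_L\ne\omega_\ell)\le\kappa s_\ell^2 .
$$

The mean of $\mu+\tau^2/\mu$ after level $\ell$ is therefore at most $15\kappa s_\ell+s_\ell+4\kappa s_\ell\le20\kappa s_\ell$. Each functional is at most

$$
5c_0+20\kappa\sum_{\ell<L}c_{\ell+1}s_\ell,
$$

which is bounded uniformly in $L$ when $rk/(k+2)>\gamma$. Apply Theorem 4. Since the error never exceeds $2$, its quadratic term can be absorbed into a bound of the form $C'/(ZB)$.

*Part 2.* Let $G=\theta$ be a uniform sign, independent of the outputs, so that $\bar G=0$. Put $h=2^{-rL}$. Let $Y$ be uniform on the midpoints of $M\ge2/h$ equal subintervals of $[-1,1]$. Set $D_0=\dots=D_{L-1}=Y$ and $D_L=Y\pm h$, with an independent uniform sign. Take $c_L=\lceil2^{\gamma L}\rceil$, and all other costs equal to one.

This model has $Z\ge1/2$ and satisfies (12) with $\kappa=2$. All sufficiently close laws on the same tree satisfy (12) with $\kappa=3$. The event $|Y|<h$ has probability at least $h/2$, and on this event the last stage has $\sigma=1/2$. Hence $W\ge2^{(\gamma-r)L}/4$, which is unbounded in $L$ when $r<\gamma$. The lower bound in Theorem 5 excludes a constant $C'$ independent of $L$. ∎
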